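# Unpredictable Flight Is Optimal for Navigation on Partly Stale Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A UAV released at an unknown position can reach a known goal by matching its camera against a reference map. Gao, Lanier, Xing and Jacobs argue that detours add little when the map is informative everywhere, and nothing when it is stale everywhere. We ask what a stale *region* costs. Suppose $k$ cells have changed arbitrarily, and the UAV knows neither which nor how many. With a noiseless camera, every deterministic controller can be delayed by order $k$. A controller that weaves at random does polynomially better. Up to constants and a logarithmic localization cost, an expected delay $f(k)$ can be guaranteed for all $k$ if and only if $\sum_k k/f(k)^3<\infty$. The critical exponent is therefore $2/3$. More generally, a single square-sum inequality characterizes, up to constants, which guarantees can hold together across all delays and all confidence levels. The matching lower bound holds however distinctive the map is.

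## 1. Introduction

Map-based navigation assumes that the map still describes the ground. Gao et al. [1] quantify this by a margin, terrain distinctiveness minus map staleness. They analyze margins that are positive everywhere or nonpositive everywhere, and leave the mixed case open. Floods, fires and construction produce a mixed case of a particular kind: the margin fails on a limited area, and the map does not show where.

Such an area can mislead the UAV without making it uncertain. If a strip of terrain now resembles another place, the belief concentrates on that place. The resulting heading may then keep the UAV inside the strip. A recovery maneuver triggered by uncertainty has no reason to fire.

The remedy is to make the route hard to predict. Drifting sideways by a random amount of order $w$ over a distance $t$ adds about $w^2/t$ to the path. A strip that reliably contains this route must have area about $tw$. At constant cost the UAV can afford $w\approx\sqrt t$, so misleading it for $t$ steps takes about $t^{3/2}$ stale cells. Since $k$ is unknown, all scales must share one budget. Our contributions are:

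- **A characterization of robust navigation.** Suppose a policy tolerates $K(t,m)$ stale cells at delay $t$ and failure probability $e^{-m}$, beyond the order $t$ cells that come for free. Its cost on an unchanged map is governed by $\sum m^2K(t,m)^2/t^3$, summed over powers of two. This budget is sufficient (Thm. 1) and necessary (Thm. 2).
- **A two-thirds law.** The attainable expected delays are given by a series test (Cor. 1). One policy has delay $(k\log(1/\eta))^{2/3}$, up to logarithms, for all $k$ and all failure probabilities $\eta$ (Cor. 2).
- **The source of the gain.** The worst-case delay is linear without randomness, and also with finitely many headings. The $2/3$ lower bound persists under actuation noise (Prop. 1).

## 2. Related Work

**Localization on Stale Maps.** Active localization steers toward places that the map predicts will be informative [2]. We take the margin, the bounded-evidence assumption and the concentration argument for likelihood ratios from [1]. That argument needs a positive margin all along the route. Here the policy must itself ensure that most of the route has one, and its detours do not depend on the map.

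**Search with Unreliable Advice.** Hanusse et al. [3, 4] study walking to a target in a network with $k$ lying nodes. For $k$ wrong distance predictions, Banerjee et al. [5] obtain additive overhead $O(k)$ on known bounded-degree trees and $O(k^2)$ on known graphs of bounded doubling dimension. DePavia et al. [6] obtain $O(k)$ on graphs that embed in a path with bounded distortion. These are the closest guarantees we know. They concern graph metrics, whereas our sublinear overhead relies on Euclidean geometry. Other work treats randomly faulty advice [7, 8], or Euclidean search with advice that is everywhere approximately right [9]. Doubling schedules like ours are standard in this literature.

**Unpredictable and Nearly Straight Paths.** Benjamini, Pemantle and Peres [10] introduced unpredictable paths. Häggström and Mossel [11] built such paths by superposing random drifts at dyadic scales, an idea we reuse, and Hoffman [12] showed that their summability condition is sharp. Their constraint is a speed limit, while ours is total excess length. Lemma 4 is a discrete, parametrized form of the $\beta$-number estimate of Jones [13], which Bishop [14] sharpened to excess length. The counting in Thm. 2 is in the spirit of the entropy bounds of Birman and Solomyak [15]. We prove both steps directly.

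## 3. Problem Statement

The plane is tiled by half-open unit cells centered on $\mathbb Z^2$, and $c(p)\in\mathbb Z^2$ denotes the cell containing $p$. The release point $p_0$ is an unknown element of a known set $H\subset\mathbb Z^2$ of size $N\ge2$. The goal region $G$ is a closed disk centered at $p_g$.

At step $\tau$ the UAV receives an observation $z_\tau$. Given the past, its law is $O_{\mathcal W}(\cdot\mid c(p_\tau))$, where $\mathcal W$ is the *world*. The UAV then chooses $a_\tau$ with $|a_\tau|\le1$ and moves to $p_{\tau+1}=p_\tau+a_\tau$. It therefore knows its displacement $x_\tau=p_\tau-p_0$. Each hypothesis keeps a fixed offset from the truth, as in the concentration bound of [1].

Let $T$ be the first step with $p_T\in G$. The *delay* is
$$\kappa=T-\operatorname{dist}(p_0,G)\ge0 .$$

The map supplies positive scores $O_{\mathcal M}(z\mid u)$. The margin of [1] at cell $u$ against offset $\Delta$ is
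$$D(u,\Delta)=\mathbb E_{z\sim O_{\mathcal W}(\cdot\mid u)}\left[\log\frac{O_{\mathcal M}(z\mid u)}{O_{\mathcal M}(z\mid u+\Delta)}\right].$$

**Assumption 1 (Bounded evidence).** $|\log O_{\mathcal M}(z\mid u)-\log O_{\mathcal M}(z\mid u')|\le B$ for all $z,u,u'$.

Fix $D_{\min}\in(0,B]$. A cell $u$ is *fresh* if $D(u,\Delta)\ge D_{\min}$ for all nonzero $\Delta\in H-H$, and *stale* otherwise. We write $k$ for the number of stale cells and call a world fresh if $k=0$.

A policy knows the map, $H$, $G$, $B$ and $D_{\min}$, and may randomize. The world is fixed before the flight. It may depend on the policy and on $p_0$, but not on the policy's coin tosses. Unless stated otherwise, constants in $O(\cdot)$ depend only on $B/D_{\min}$.

Throughout, $t$, $m$ and $\ell$ range over $1,2,4,\dots$, with $m\le t$. A *tolerance profile* is an array $K(t,m)\ge0$, and its *cost* is
$$\mathcal E(K)=\sum_{t}\sum_{m\le t}\frac{m^2K(t,m)^2}{t^3}.\tag{1}$$

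## 4. Method

The policy takes a profile $K$ of finite cost as input. It flies legs of doubling length and relocalizes after each one. Let $\theta$ be the largest power of $1/2$ with $\theta\le D_{\min}/(64B)$.

### 4.1 Multiscale Weaving

Protection at one scale must persist at later scales, so we set
$$K^*(t,m)=\max_{r\ge0,\ 2^r\le m}K(t/2^r,\,m/2^r).$$
Replacing $(t,m)$ by $(2^rt,2^rm)$ multiplies $m^2/t^3$ by $2^{-r}$. Hence $\mathcal E(K^*)\le2\mathcal E(K)$.

Stage $t$ has leg length $s=t/\theta^3$. At level $m$, divide $[0,s]$ into $m/\theta^2$ blocks of length $\ell_m=t/(\theta m)$. Let $\varphi(x)=\max\{0,1-|2x-1|\}$ be the unit tent, and define
$$Y_t(\sigma)=\sum_{m\le t}\frac{K^*(t,m)}{t}\sum_{q=0}^{m/\theta^2-1}U_{t,m,q}\,\varphi(\sigma/\ell_m-q),\qquad 0\le\sigma\le s.\tag{2}$$
The $U_{t,m,q}$ are independent and uniform on $[-1,1]$. Note that $Y_t(0)=Y_t(s)=0$.

### 4.2 Goal-Directed Control

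The UAV keeps an estimate $\hat h\in H$ of its release point, initially arbitrary. Its position estimate is $\hat p=\hat h+x_\tau$. Stage $t=1,2,4,\dots$ has three parts.

1. **Aim.** If $\operatorname{dist}(\hat p,G)>s$, let $\nu$ be the unit vector from $\hat p$ toward $p_g$. Otherwise, fly straight for $\lceil\operatorname{dist}(\hat p,G)\rceil$ steps so that $\hat p$ reaches $G$, and let $\nu$ be any fixed unit vector.
2. **Weave.** From the current position $p$, follow the curve $\Gamma(\sigma)=p+\sigma\nu+Y_t(\sigma)\nu^\perp$ for $s$ steps, advancing one unit of arclength per step.
3. **Relocalize.** Let $\hat h$ maximize $\sum_\tau\log O_{\mathcal M}(z_\tau\mid c(h+x_\tau))$ over $h\in H$. The sum uses only this leg's $s$ observations, taken at arclengths $0,\dots,s-1$.

Each leg is fixed before it begins, so stale observations cannot steer the UAV during it.

## 5. Theoretical Analysis

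We first show that the policy delivers its profile, and then that no policy delivers more.

**Setup for the guarantee.** Let $R\ge1$ and $\mathcal E(K)\le R$. For the analysis, let the policy keep running after time $T$. Put $J_t=\int_0^sY_t'^2$. Since $\sqrt{1+x^2}\le1+x^2/2$, the curve $\Gamma$ has length between $s$ and $s+J_t/2$.

**Lemma 1 (Cost of weaving).** For every outcome of the coin tosses, $\sum_tJ_t\le8R/\theta$.

*Proof.* The derivatives of the tents in (2) are multiples of the Haar functions of distinct dyadic intervals, so they are orthogonal. Therefore
$$J_t\le\sum_{m\le t}s\left(\frac{2K^*(t,m)}{t\,\ell_m}\right)^2=\frac4\theta\sum_{m\le t}\frac{m^2K^*(t,m)^2}{t^3}.$$
Sum over $t$ and use $\mathcal E(K^*)\le2R$. ∎

**Lemma 2 (One leg localizes).** Suppose $t\ge\max\{R,\log N\}$ and $k\le t+K^*(t,m)$. Given any history before the leg, stage $t$ ends with $\hat h\ne p_0$ with probability at most $e^{-2m}+e^{-3m}$.

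*Proof.* Call an integer $i\in[0,s)$ *exposed* if $\Gamma(i)$ is within distance $3$ of the center of a stale cell. Let $X$ be the number of exposed integers. One stale cell can expose only those $i$ within $3$ of its coordinate along the leg, and there are at most $7$ of them.

*Step 1: from exposed integers to stale observations.* Put $j_i=\int_i^{i+1}Y_t'^2$. The arc over $[i,i+1)$ has length at most $1+j_i/2$. If $j_i>1$, it carries at most $2+j_i/2\le3j_i$ observations. If $j_i\le1$, it carries at most two, and one of them can lie in a stale cell only if $i$ is exposed, because $3/2+1/\sqrt2<3$. So at most $2X+3J_t$ observations lie in stale cells. By Lemma 1 and $t\ge R$, we have $J_t\le 8t/\theta\le\theta s$.

*Step 2: $X\le4\theta s$ except with probability $e^{-2m}$.* If $k\le2t$, then $X\le14t\le4\theta s$ always. Otherwise $k\le2K^*$, where $K^*=K^*(t,m)$. In that case, condition on all levels of (2) other than $m$.

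The level-$m$ tent is below $\theta$ at no more than $\theta\ell_m+1\le2\theta\ell_m$ integers of each half-open block. This accounts for at most $2\theta s$ integers. At every other integer $i$, the value $Y_t(i)$ is uniform on an interval of length at least $2\theta K^*/t$. The number $X'$ of these other integers that are exposed satisfies
$$\mathbb E X'\le7k\cdot\frac{6t}{2\theta K^*}\le\frac{42t}{\theta}\le\theta s .$$
The $m/\theta^2$ blocks contribute independently to $X'$, each between $0$ and $\ell_m$. Hoeffding's inequality gives
$$\mathbb P(X'>2\theta s)\le\exp(-2\theta^2\cdot m/\theta^2)=e^{-2m}.$$

*Step 3: evidence.* Condition on a route with $X\le4\theta s$. At most $11\theta s$ of its observations lie in stale cells. For $h\neq p_0$, the score of $p_0$ minus the score of $h$ is a sum of $s$ independent terms in $[-B,B]$. Its mean is at least
$$(1-11\theta)sD_{\min}-11\theta sB\ \ge\ s(D_{\min}-22\theta B)\ \ge\ sD_{\min}/2.$$
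By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-sD_{\min}^2/(8B^2))\le e^{-4t}$. A union bound over $h$ gives $Ne^{-4t}\le e^{-3t}\le e^{-3m}$. ∎

**Theorem 1 (Every affordable profile is attained).** Let $R\ge1$ and $\mathcal E(K)\le R$. For every world, every release point and every $(t,m)$ with $k\le t+K(t,m)$, the policy of Sec. 4 satisfies
$$\kappa=O(t+R+\log N)$$
with probability at least $1-e^{-m}$, and also in expectation. In particular, its expected delay in a fresh world is $O(R+\log N)$.

*Proof.* The quantity $\Phi_\tau=\tau+\operatorname{dist}(p_\tau,G)-\operatorname{dist}(p_0,G)$ is nondecreasing, and $\Phi_T=\kappa$. Any stage lasts at most $2s$ steps, so it raises $\Phi$ by at most $4s$.

Consider a stage that begins with $\hat h=p_0$. If $\operatorname{dist}(p,G)\le s$, the UAV arrives while $\Phi$ rises by at most $1$. Otherwise the leg ends within $J_t/2$ of $p+s\nu$, which is closer to $G$ by exactly $s$. Then $\Phi$ rises by at most $J_t/2$.

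Let $t^*$ be the supremum of the stages that end with a wrong estimate, with $t^*=1/2$ if there are none. Only stages up to $2t^*$ can begin with a wrong estimate. If $t^*$ is finite, then $\Phi$ stays bounded until arrival, which forces $T<\infty$. Lemma 1 gives
$$\kappa\le16\,t^*/\theta^3+4R/\theta+1.\tag{3}$$

Let $t_1$ be the least power of two that is at least $\max\{t,R,\log N\}$. Since $K^*(2^rt,2^rm)\ge K(t,m)$, Lemma 2 applies to each stage $2^rt\ge t_1$ at level $2^rm$. For every integer $j\ge0$,
$$\mathbb P(t^*\ge2^jt_1)\le\sum_{r\ge j}\left(e^{-2\cdot2^rm}+e^{-3\cdot2^rm}\right)\le e^{-2^jm}.$$
Thus $t^*<t_1$ with probability at least $1-e^{-m}$, and $\mathbb E\,t^*=O(t_1)$. Both claims follow from (3). For a fresh world, take $t=m=1$. ∎

**Setup for the converse.** Suppose $H$ contains two points $h_0,h_1$ with midpoint $p_g$, each at distance $L>0$ from $G$. Fix any map that admits a fresh world $\mathcal W_0$, and any policy. The *reference flight* starts from $h_0$ in $\mathcal W_0$. Assume that its expected delay is at most $R$, where $R\ge1$.

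Let $\nu$ now be the unit vector from $h_0$ toward $p_g$. The reference flight has $T\ge L$ and $x_T\cdot\nu\ge L$. Since $|a_\tau|\le1$,
$$\frac12\sum_{\tau<T}|a_\tau-\nu|^2\le\sum_{\tau<T}(1-a_\tau\cdot\nu)\le\kappa.\tag{4}$$

**Lemma 3 (Copied corridor).** Let $t\le L$, and let $S$ be a finite set of cells. Suppose that with probability $\pi$ the reference flight has $\kappa\le t$ and $c(x_\tau)\in S$ for all $\tau<t$. Then in some world with at most $|S|$ stale cells, the flight from $h_1$ has $\kappa\ge t$ with probability at least $\pi$.

*Proof.* For each $u\in S$, give cell $h_1+u$ the observation law that $h_0+u$ has in $\mathcal W_0$. Leave all other cells as in $\mathcal W_0$, so they remain fresh.

Couple the flight from $h_1$ in this world with the reference flight. Use the same coins, and the same observations for as long as $c(x_\tau)\in S$. Neither flight can end before step $t$. On the stated event, the two displacements therefore agree through step $t$, and (4) gives $x_t\cdot\nu\ge0$. From $h_1$ the goal lies in direction $-\nu$. So after $t$ steps the UAV is still at distance at least $L$ from $G$. ∎

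It remains to find small corridors. The next lemma shows that the bends of a path at all scales draw on the single budget (4).

**Lemma 4 (Multiscale flatness).** Let $y:\mathbb Z\to\mathbb R^2$ have finitely many nonzero increments $v_\tau=y_{\tau+1}-y_\tau$. For $q\in\mathbb Z$, put
$$\delta_{\ell,q}=y_{(q+1)\ell}-2y_{q\ell}+y_{(q-1)\ell}.$$
Let $\beta_{\ell,q}$ be the largest distance, over integers $\tau\in[q\ell,(q+1)\ell]$, between $y_\tau$ and the value at $\tau$ of the linear interpolant of the two endpoint values. Then $d_{\ell,q}=|\delta_{\ell,q}|+\beta_{\ell,q}$ satisfies
$$\sum_\ell\sum_q\frac{d_{\ell,q}^2}{\ell}\le162\sum_\tau|v_\tau|^2 .$$

*Proof.* Define
$$A_\ell^2=\sum_q\frac{|\delta_{\ell,q}|^2}{\ell},\qquad P_\ell^2=\sum_{q\text{ odd}}\frac{|\delta_{\ell,q}|^2}{\ell},\qquad Q_\ell^2=\sum_q\frac{\beta_{\ell,q}^2}{\ell}.$$
Write $\|\cdot\|$ for the Euclidean norm of a sequence indexed by $\ell$. Because $v$ has finite support, each of these squares is at most a constant times $1/\ell$, so all three norms are finite.

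For odd $q$, the vectors $\delta_{\ell,q}/\sqrt{2\ell}$ are the Haar coefficients of $v$. Bessel's inequality gives $\|P\|^2\le2\sum|v_\tau|^2$.

For even indices, use the identity $2\delta_{\ell,2r}=\delta_{2\ell,r}-\delta_{\ell,2r-1}-\delta_{\ell,2r+1}$. The triangle inequality gives $A_\ell\le A_{2\ell}/\sqrt2+2P_\ell$, and hence $\|A\|\le7\|P\|$.

Halving a block gives $\beta_{2\ell,r}\le\frac12|\delta_{\ell,2r+1}|+\max\{\beta_{\ell,2r},\beta_{\ell,2r+1}\}$. Thus $\sqrt2\,Q_{2\ell}\le P_\ell/2+Q_\ell$. Since $Q_1=0$, it follows that $\|Q\|\le2\|P\|$.

The sum in the lemma is at most $(\|A\|+\|Q\|)^2\le81\|P\|^2$. ∎

**Theorem 2 (No policy exceeds its budget).** There is an absolute constant $C$ with the following property. In the setup above, there is a profile $K$ with $\mathcal E(K)\le CR$ such that, for every $(t,m)$ with $4R\le t\le L$, some world with at most $Ct+K(t,m)$ stale cells gives
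$$\mathbb P(\kappa\ge t)\ge e^{-10m}$$
for the flight from $h_1$.

*Proof.* For the reference flight, set $v_\tau=a_\tau-\nu$ for $0\le\tau<L$ and $v_\tau=0$ otherwise. Let $y$ have these increments, with $y_0=0$. Then $x_\tau=\tau\nu+y_\tau$ for $0\le\tau\le L$. Put $\bar d_{\ell,q}=\mathbb E\,d_{\ell,q}$. Jensen's inequality, Lemma 4 and (4) give
$$\sum_{\ell,q}\bar d_{\ell,q}^{\,2}/\ell\le324R.\tag{5}$$
The sequence $y_\tau+\tau\nu$ is $1$-Lipschitz and has the same $\delta$ and $\beta$ as $y$. Hence $|\delta_{\ell,q}|\le2\ell$ and $\beta_{\ell,q}\le\ell$.

Fix $(t,m)$ with $4R\le t\le L$, and set
$$\ell=t/m,\qquad b=b(t,m)=\frac1m\sum_{q=0}^{m-1}\bar d_{\ell,q},\qquad w=1+4b\le13\ell.$$
Let $F$ be the event that $\sum_{q=0}^{m-1}d_{\ell,q}\le mw$ and $\kappa\le t$. By Markov's inequality, each condition fails with probability at most $1/4$. So $\mathbb P(F)\ge1/2$.

*Step 1: encode the route.* Let $n_q\in\mathbb Z^2$ be a nearest lattice point to $y_{q\ell}/w$, so that $n_{-1}=n_0=0$. Let $r_q=\lceil\beta_{\ell,q}/w\rceil$. The *code* of the flight is
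$$\big(n_{q+1}-2n_q+n_{q-1},\ r_q\big)_{0\le q<m}\in\mathbb Z^{3m}.$$
On $F$, the absolute values of its entries sum to at most
$$\sum_{q=0}^{m-1}\left(\frac{\sqrt2\,|\delta_{\ell,q}|}{w}+4+\frac{\beta_{\ell,q}}w+1\right)\le7m .$$
There are at most $2^{3m}\binom{10m}{3m}\le2^{13m}$ such vectors. So some code occurs together with $F$ with probability at least $2^{-13m-1}\ge e^{-10m}$. Fix that code.

*Step 2: build the corridor.* The code determines the points $\zeta_q=q\ell\nu+wn_q$ and the radii $\rho_q=(r_q+2)w$. Let $S$ be the union, over $0\le q<m$, of the sets of lattice points within $\rho_q$ of the segment $[\zeta_q,\zeta_{q+1}]$.

A flight in $F$ with this code has $|x_{q\ell}-\zeta_q|\le w$ for $0\le q\le m$. During block $q$ it stays within $(r_q+1)w$ of the segment. Hence $c(x_\tau)\in S$ for all $\tau<t$.

Such a flight exists. So each segment has length at most $\ell+2w\le27\ell$, and $2\le\rho_q\le\beta_{\ell,q}+3w\le40\ell$. The $q$th neighborhood thus contains at most an absolute constant times $\ell\rho_q$ lattice points. Also $\sum_q\rho_q\le4mw$. For an absolute constant $C_0$, we obtain
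$$|S|\le C_0\,\ell mw=C_0t+4C_0t\,b(t,m).$$
Put $K(t,m)=4C_0t\,b(t,m)$ when $4R\le t\le L$, and $K(t,m)=0$ otherwise. Lemma 3 supplies the required world.

*Step 3: sum the costs.* For each $\ell$, Cauchy–Schwarz gives
$$\Big(\sum_{q=0}^{m-1}\bar d_{\ell,q}\Big)^2\le2\sqrt m\sum_{q=0}^{m-1}\sqrt{q+1}\;\bar d_{\ell,q}^{\,2}.$$
The sum of $2m^{-1/2}$ over powers of two $m\ge q+1$ is at most $7(q+1)^{-1/2}$. Writing $t=m\ell$ in (1), we get
$$\mathcal E(K)\le16C_0^2\sum_\ell\frac1\ell\sum_m\frac1m\Big(\sum_{q=0}^{m-1}\bar d_{\ell,q}\Big)^2\le112\,C_0^2\sum_{\ell,q}\frac{\bar d_{\ell,q}^{\,2}}{\ell}.$$
By (5), this is at most $CR$. ∎

The two theorems involve the same cost (1). They differ only by constant factors in the delay, the stale area, the budget and the exponent $m$, and by the localization term $\log N$. The row $m=1$ settles expected delay.

**Corollary 1 (Series test).** Let $f:\{0,1,2,\dots\}\to[1,\infty)$ be nondecreasing.

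(i) If $\sum_kk/f(k)^3<\infty$, then one policy has $\mathbb E\kappa=O(f(k)+\log N)$ for every $k$, every world with $k$ stale cells and every release point. The constant may depend on $f$.

(ii) If the series diverges, then for every $A\ge1$ there is $L_0=L_0(A,f)$ with the following property. In the setup of Thm. 2 with $L\ge L_0$, no policy has $\mathbb E\kappa\le Af(k)$ in all worlds from both $h_0$ and $h_1$. This holds even when $N=2$.

*Proof.* By monotonicity, the series converges exactly when $\sum_n n^2/f(n)^3$ does, where $n$ ranges over powers of two.

(i) Let $K(t,1)$ be twice the largest power of two $n$ with $f(n)\le t$, or $0$ if there is none. This is finite because $f$ is unbounded. Set all other entries to $0$. Then
$$\mathcal E(K)\le4\sum_n n^2\sum_{t\ge f(n)}t^{-3}\le5\sum_n\frac{n^2}{f(n)^3}<\infty.$$
If $t$ is the least power of two with $t\ge f(k)$, then $k\le K(t,1)$. Apply Thm. 1.

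(ii) Suppose such a policy exists, and apply Thm. 2 with $R=Af(0)$. Let $t_n$ be the least power of two exceeding $e^{10}Af(n)$, so that $t_n\ge4R$. If $t_n\le L$, then $n<Ct_n+K(t_n,1)$. Otherwise, at most $n$ stale cells would force $\mathbb E\kappa\ge e^{-10}t_n>Af(n)$.

Group the powers of two $n$ by the value of $t_n$, and use $t_n\le2e^{10}Af(n)$. This gives
$$\sum_{n:\,t_n\le L}\frac{n^2}{f(n)^3}\le(2e^{10}A)^3\cdot\frac43\sum_t\frac{(Ct+K(t,1))^2}{t^3}\le C'A^4f(0),$$
where $C'$ is absolute. The left side tends to infinity with $L$, a contradiction for large $L$. ∎

Thus an expected delay of order $k^{2/3}(\log k)^{\alpha}$ is attainable exactly when $\alpha>1/3$. The other rows of the profile determine the price of confidence.

**Corollary 2 (Two-thirds law).** For $k,R\ge1$ and a power of two $m$, put
$$t_0=\min\left\{k,\ (k^2m^2/R)^{1/3}\right\}.$$

(i) Given $k,m,R$, some policy has expected delay $O(R+\log N)$ in fresh worlds and satisfies the following. With at most $k$ stale cells, its delay is $O(t_0+m+R+\log N)$ with probability at least $1-e^{-m}$.

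(ii) There is an absolute constant $C_1$ such that, in the setup of Thm. 2, if $C_1\max\{4R,m\}\le t_0\le L$, then at most $k$ stale cells force $\kappa\ge t_0/C_1$ with probability at least $e^{-10m}$.

(iii) One policy, given neither $k$ nor $m$, satisfies for all $k$ and $m$, with probability at least $1-e^{-m}$,
$$\kappa=O\big((km)^{2/3}\log(2+km)+m+\log N\big).$$

*Proof.* (i) Round $\max\{t_0,m\}$ up to a power of two $t$. If $t\ge k$, apply Thm. 1 with $K=0$. Otherwise, use the profile whose only nonzero entry is $K(t,m)=k$. Its cost is at most $R$.

(ii) Choose $t\in[t_0/C_1,\,2t_0/C_1)$. The profile in Thm. 2 has $K(t,m)\le\sqrt{CR}\,t^{3/2}/m$. So $Ct+K(t,m)\le k$ when $C_1$ is large enough.

(iii) Take $K(t,m)=m^{-1}\big(t/(1+\log_2t)\big)^{3/2}$. Its cost is $\sum_{j\ge0}(j+1)^{-2}<2$. Apply Thm. 1 at the least $t\ge m$ with $t/(1+\log_2t)\ge(km)^{2/3}$. ∎

Taking $m=1$ and $R=\sqrt k$ in (i), a UAV that is told $k$ can hold its delay to $O(\sqrt k+\log N)$. The rise of the exponent from $1/2$ to $2/3$ is the price of not knowing how much has changed.

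## 6. Further Analyses

We now remove randomness, continuous headings and exact actuation, one at a time.

**Proposition 1.** Assume the setup of Thm. 2, and let $8R\le t\le L/2$.

(a) **No randomness.** Suppose the policy is deterministic and every observation law in $\mathcal W_0$ is a point mass. Then at most $t$ stale cells force $\kappa\ge t$ with certainty.

(b) **Finitely many headings.** Suppose all steps lie in a fixed convex polygon that is contained in the unit disk and has $\nu$ as a vertex. Then $O(Rt)$ stale cells force $\mathbb E\kappa\ge t/2$. The constant depends on the polygon.

(c) **Actuation noise.** Suppose instead that $p_{\tau+1}=p_\tau+a_\tau+\xi_\tau$, where the $\xi_\tau$ are i.i.d., independent of the past and of $a_\tau$, with mean zero and $|\xi_\tau|\le1$. Then $O(\sqrt R\,t^{3/2})$ stale cells force $\mathbb E\kappa\ge t/2$.

*Proof.* (a) The reference flight is deterministic and has $\kappa\le R\le t$. Apply Lemma 3 with $S=\{c(x_\tau):\tau<t\}$.

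(b) Every vertex $a\ne\nu$ has $a\cdot\nu<1$. So for some constant $\lambda$, the inequality $|a-\nu|\le\lambda(1-a\cdot\nu)$ holds at all vertices, and by convexity on the whole polygon. With probability at least $1/2$, the reference flight has $\kappa\le2R$. In that event, (4) gives $|x_\tau-\tau\nu|\le2\lambda R$ for all $\tau\le t$. This tube meets $O(Rt)$ cells, and Lemma 3 applies.

(c) Both flights last at least $L/2\ge t$ steps. For the reference flight $\mathbb ET<\infty$, and optional stopping gives $\mathbb E\sum_{\tau<T}(1-a_\tau\cdot\nu)\le R$. By the Markov and Kolmogorov inequalities, with probability at least $1/2$,
$$\sum_{\tau<t}(1-a_\tau\cdot\nu)\le4R\qquad\text{and}\qquad\max_{\tau\le t}\Big|\sum_{i<\tau}\xi_i\Big|\le2\sqrt t .$$
Cauchy–Schwarz then gives $|x_\tau-\tau\nu|\le\sqrt{8Rt}+2\sqrt t$ for all $\tau\le t$. This tube meets $O(\sqrt R\,t^{3/2})$ cells. Copy them as in Lemma 3, and couple the noise as well. For the flight from $h_1$, either $\mathbb ET=\infty$, or optional stopping gives
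$$\mathbb E\kappa\ge\mathbb E\sum_{\tau<T}(1+a_\tau\cdot\nu)\ge\tfrac12(2t-4R)\ge t/2 .\qquad∎$$

Part (a) covers every controller that is a deterministic function of the exact belief. This includes goal-pointing, with or without a deterministic recovery rule. Part (b) shows that randomness alone is not enough: the gain requires a small turn to cost only its square.

## 7. Conclusion

On a partly stale map, worst-case delay depends on how predictable the route is. Random weaving lowers the cost of $k$ stale cells from order $k$ to nearly $k^{2/3}$, and the square sum (1) describes the available trade-offs between efficiency, tolerance and confidence. Detours therefore help polynomially in a mixed regime that [1] leaves open, even when the map rates every route as equally informative.

**Limitations.** Thm. 1 assumes exact actuation, release at a cell center, a margin at one-cell resolution and an obstacle-free plane. Under actuation noise we prove only the lower bound. Success means entering the goal region, and the UAV is not asked to certify arrival. The stale cells are placed in the worst case, and natural change may be much less harmful. The constants are large and unoptimized, and we report no experiments.
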